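\documentclass[11pt]{amsart}

\usepackage{amssymb}
\usepackage{algorithmic}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oo}{\omega}
\newcommand{\wt}{\widetilde}
\newcommand{\bigo}{\textup{O}}
\newcommand{\e}{\textup{e}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The optimal rate of multiscale frequency estimation]{The Optimal Rate of Multiscale Frequency Estimation with Non-adaptive Shifts and Bounded Phase Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multiscale sparse Fourier algorithm of Christlieb, Lawlor and Wang estimates a frequency from its phases at a list of time shifts. When each phase is known modulo one to within $\delta<\frac14$, each shift improves the estimate by a factor of up to $\frac1{2\delta}-1$. We identify the best possible factor for shifts fixed in advance and worst-case errors of size at most $\delta$. It is the growth rate $\Gamma(\delta)$ of finite subgroups of tori with $\ell_\infty$ minimum distance greater than $2\delta$, a lattice version of the Shannon capacity. Reducing the uncertainty in a real frequency by a factor $R$ takes at least $\log_\Gamma R$ shifts, and $(1+o(1))\log_\Gamma R$ suffice. The same asymptotic formula holds for integer frequencies if $\delta$ is not a Liouville number. No closed form for $\Gamma$ is known, but it always exceeds $\frac1{2\delta}-1$, it equals $\frac1{2\delta}$ exactly when this number is an integer, and it tends to $\sqrt5$ as $\delta\uparrow\frac15$. We also show that near the noise threshold, where $2\delta=\frac12-\eta$, it is enough to use $\log_2R+\bigo(\eta^{-1}\log\eta^{-1})$ shifts, while the original scheme uses on the order of $\eta^{-1}\log R$.
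\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

Sparse Fourier algorithms recover a signal made of $k$ frequencies from a band of width $N\gg k$ in much less time than the FFT. Most of them first separate the frequencies from one another, and then identify each isolated frequency $\oo$ by observing how its Fourier coefficient rotates when the signal is shifted in time. A shift by $\eps$ reveals $\eps\oo$ modulo one, up to an error caused by noise. Every shift costs a new set of samples and a new FFT, so the number of shifts enters as a factor in both the runtime and the sampling complexity. This paper is about how small that number can be.

The early algorithms \cite{GGI,GMS} learn $\oo$ a bit at a time. Without noise a single shift is enough \cite{HIKP,LWC}. For noisy data, Christlieb, Lawlor and Wang \cite{CLW} use geometrically growing shifts, each of which corrects the estimate obtained from the previous ones; see \cite{CCW} for an extension to high dimensions. They prove that if all phase errors are below $\delta$, then each shift can improve the estimate by a factor $\beta=\frac1{2\delta}-1$, and they raise the question of how much latitude for error a given choice of shifts allows. The same recursion appears in robust quantum phase estimation \cite{KLY,BG,NLY}, which descends from Kitaev's algorithm \cite{Kit}. There $\beta=2$, and angular errors below $\pi/3$ are tolerated, which corresponds to $\delta=\frac16$.

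Two simple facts frame this result. A volume argument shows that no list of shifts gains more than $\frac1{2\delta}$ per shift. On the other hand, if $\oo$ is known to be an integer, its digits in an integer base $a<\frac1{2\delta}$ can be read from the least significant end, as is done in base two in \cite{GN}. That method does not apply to real frequencies, for which the factor $\frac1{2\delta}-1$ degenerates to one as $\delta$ approaches $\frac14$. We are not aware of an earlier determination of the best factor for general $\delta$ in either setting.

Worst-case errors are the subject of zero-error information theory \cite{Sha,Lov}. Recently Buys, Polak and Zuiddam \cite{BPZ}, following \cite{dBBZ}, introduced the \emph{subgroup Shannon capacity} of the circle. It measures how large a finite subgroup of a high-dimensional torus can be if its elements are far apart in the $\ell_\infty$ metric. The phases of a real frequency form a different kind of code, namely a line segment wound around the torus. We show that the two kinds of code have the same rate.

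In this paper we prove two results. In both, the shifts are fixed in advance and the phase errors are arbitrary subject to being at most $\delta<\frac14$. Let $m(R,\delta)$ be the least number of shifts that reduce the uncertainty in a real frequency by a factor $R$. The first result (Theorem~\ref{theo:threshold}) concerns high noise. If $2\delta=\frac12-\eta$ with $0<\eta\le\frac14$, and $R\ge2$, then
\[
 \max\Bigl\{\frac{\log_2R}{1+4\eta},\ \frac1{18\eta}\Bigr\}\ \le\ m(R,\delta)\ \le\ \log_2R+\bigo\Bigl(\frac1\eta\log\frac1\eta\Bigr).
\]
The scheme of \cite{CLW} uses about $(\ln R)/(4\eta)$ shifts for small $\eta$. So the cost of approaching the noise threshold can be added to the number of bits, where previously it multiplied them.

The second is our main result (Theorem~\ref{theo:main}). Let $\Gamma(\delta)$ be the supremum of $|G|^{1/n}$ over all $n$ and all finite subgroups $G$ of $(\R/\Z)^n$ with $\ell_\infty$ minimum distance greater than $2\delta$. Then for every fixed $0<\delta<\frac14$,
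\[
 \frac{\log R}{\log\Gamma(\delta)}\ \le\ m(R,\delta)\ \le\ (1+o(1))\frac{\log R}{\log\Gamma(\delta)}\qquad(R\to\infty).
\]
Every factor below $\Gamma(\delta)$ is achieved by an algorithm that uses $\bigo(\log R)$ operations. If $\delta$ is not a Liouville number, knowing that the frequency is an integer does not improve the rate. Together with known results on the capacity, the theorem shows that the factor of \cite{CLW} is never optimal, and that the volume bound is attained exactly when $\frac1{2\delta}$ is an integer. We do not obtain a closed form for $\Gamma$ at other noise levels. The proof also gives a result on the capacity itself: $\Gamma(\delta)$ is approached by cyclic groups of every large prime order.

Section~\ref{sec:prelim} fixes the noise model and restates estimation as a covering problem. Section~\ref{sec:anchor} introduces our main tool, a set of shifts that reduces real frequencies to integer ones, and proves the first result. Section~\ref{sec:main} proves the main result and gives the algorithm. Section~\ref{sec:eval} evaluates $\Gamma$ as far as we can, and Section~\ref{sec:conc} lists what remains open.

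%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and brief review}\label{subsec:review}

We write $\T=\R/\Z$, and $\|x\|$ for the distance from $x$ to the nearest integer. For a vector $x$ we put $\|x\|=\max_j\|x_j\|$. Logarithms without a subscript are binary. Throughout, $0<\delta<\frac14$ and
\begin{equation}\label{eq:param}
 \rho=2\delta,\qquad q=\frac1\rho,\qquad \eta=\frac12-\rho .
\end{equation}

The algorithm of \cite{CLW} samples $S(t)=\sum_\oo a_\oo\e^{2\pi\textup{i}\oo t}$ on the grid $\{j/p\}_{0\le j<p}$ and on the same grid shifted by $\eps$. If no other frequency of $S$ is congruent to $\oo$ modulo $p$, then the two DFTs have ratio $\e^{2\pi\textup{i}\eps\oo}$ at the index $\oo\bmod p$. With noise, the argument of this ratio gives a number $b$ that approximates $\eps\oo$ modulo one.

Let $\beta=q-1$, and take the $m$ shifts $\eps_j=(1-2\delta)\beta^{j}/N$ for $0\le j<m$. By \cite[Theorem 4.2]{CLW}, if $\oo\in[-\frac N2,\frac N2)$ is real and $\|\eps_j\oo-b_j\|<\delta$ for all $j$, then $\oo$ can be estimated with error at most $\frac N2\beta^{-m}$. Once the error is below $\frac p2$, an integer frequency is determined by its residue modulo $p$. The uncertainty therefore has to be reduced by a factor $R=N/p$.

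\subsection{Noise model}\label{subsec:model}

We keep the deterministic hypothesis of that theorem, with a non-strict inequality, and allow any shifts and any estimator. Real shifts $\eps_1,\dots,\eps_m$ are chosen first. For an unknown real $\oo\in[-\frac N2,\frac N2]$ we are then given arbitrary numbers $b_j$ with
\begin{equation}\label{eq:noise}
 \|\eps_j\oo-b_j\|\le\delta,\qquad 1\le j\le m .
\end{equation}

We say that $x\in\R$ \emph{survives} a set $E$ of shifts if $\|\eps x\|\le\rho$ for all $\eps\in E$. We say that $E$ \emph{covers} a set $X\subset\R$ if no point of $X$ survives $E$.

\begin{lem}\label{lem:cover}
Let $0<r\le N$. There is an estimator $\wt\oo=\wt\oo(b_1,\dots,b_m)$ that satisfies $|\wt\oo-\oo|<\frac r2$ whenever \eqref{eq:noise} holds if and only if the shifts cover $[r,N]$.
\end{lem}

\begin{proof}
Suppose that $x\in[r,N]$ survives, and write $\eps_jx\equiv e_j\pmod 1$ with $|e_j|\le2\delta$. The data $b_j=-\eps_j\frac N2+\frac{e_j}2$ satisfy \eqref{eq:noise} for both $\oo=-\frac N2$ and $\oo=-\frac N2+x$. No number is at distance less than $\frac r2$ from both.

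Conversely, the frequencies that satisfy \eqref{eq:noise} for given data form a compact set, and the difference of any two of them survives. If $[r,N]$ is covered, this set has diameter less than $r$. We output the midpoint of its extreme points.
\end{proof}

If $E$ covers $X$, then $c^{-1}E$ covers $cX$. Hence only the ratio $R=N/r$ matters, and we define
\[
 m(R,\delta)=\min\{|E|:\ E\text{ covers }[1,R]\}.
\]
For $\delta\ge\frac14$ every point would survive, so the restriction $\delta<\frac14$ is necessary. If $m$ shifts cover $[1,R]$, then the cubes of side $\rho$ centered at the points $(\eps_jd)_j\in\T^m$, $d=0,1,\dots,\lfloor R\rfloor$, are disjoint. This gives the volume bound
\begin{equation}\label{eq:volume}
 R\le q^{m(R,\delta)}.
\end{equation}

The single shift $1$ covers $(\rho,1-\rho)$, an interval whose endpoints have ratio $q-1$. The scheme of \cite{CLW} places scaled copies of this interval end to end. For shifts $\eps_j=\beta^j\eps_0$ with integer $\beta\ge2$ its tolerance cannot be improved by a better estimator, because all the points $1/((\beta+1)\eps_j)$ survive once $\rho\ge1/(\beta+1)$. Our improvements come from changing the shifts.

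\subsection{Separated subgroups}\label{subsec:groups}

Call a finite subgroup $G\subset\T^n$ \emph{separated} if $\|g\|>\rho$ for every non-zero $g\in G$. Define
\begin{equation}\label{eq:gamma}
 \Gamma=\Gamma(\delta)=\sup\bigl\{|G|^{1/n}:\ n\ge1,\ G\subset\T^n\text{ is separated}\bigr\}.
\end{equation}
The group $\{0,\frac12\}$ and the volume argument show that $2\le\Gamma\le q$.

The subgroup Shannon capacity $\Theta_{\rm grp}(E^{\rm o}_x)$ of \cite{BPZ} is the same supremum under the condition $\|g\|\ge1/x$. Thus
\begin{equation}\label{eq:leftlimit}
 \Gamma(\delta)=\sup_{2\le x<q}\Theta_{\rm grp}(E_x^{\rm o}).
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%
\section{Anchoring: One Bit per Shift up to the Noise Threshold}\label{sec:anchor}

The shifts $\frac12,\frac14,\dots,2^{-t}$ cover every integer that is not a multiple of $2^t$, however close $\delta$ is to $\frac14$. They fail for real numbers: if $\rho\ge\frac13$, then $\frac23,\frac43,\frac83,\dots$ all survive. We repair this by adding an \emph{anchor}, a set of shifts whose only survivors lie near the integers. Its size will not depend on $t$.

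\subsection{The basic anchor}

The first lemma says that the shifts $2^{-l}$ still work on numbers close to an integer.

\begin{lem}\label{lem:halving}
If $\|u\|<\eta$ and $\|u/2^l\|\le\rho$ for $1\le l\le h$, then $\|u/2^h\|<\eta2^{-h}$.
\end{lem}

\begin{proof}
Write $u=z+e$ with $z\in\Z$ and $|e|=\|u\|<\eta$. If $z$ were odd, we would have $\|u/2\|=\frac12-\frac{|e|}2>\rho$. So $z$ is even and $\|u/2\|=\|u\|/2$. Repeat this $h$ times.
\end{proof}

From now on let $Q=\lceil1/\eta\rceil$. By Dirichlet's approximation theorem,
\begin{equation}\label{eq:dirichlet}
 \text{for every $y\in\R$ there is $s\in\{1,\dots,Q\}$ with }\|sy\|\le\frac1{Q+1}<\eta .
\end{equation}
We do not know which $s$ works, so we apply Lemma~\ref{lem:halving} to all of them.

\begin{lem}\label{lem:anchor}
Let $L=Q!$. For every $\tau>0$ there is a finite set $A_\tau$ of positive integers such that every $w\in\R$ that survives $A_\tau$ has $\|Lw\|<\tau$. Consequently, every $x\in\R$ that survives $L^{-1}A_\tau$ has $\|x\|<\tau$.
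\end{lem}

\begin{proof}
Choose $h\ge1$ with $L2^{-h}\le\tau$, and let $A_\tau=\{s2^i:\ 1\le s\le Q,\ 0\le i<h\}$. By \eqref{eq:dirichlet} we have $\|s2^hw\|<\eta$ for some $s\le Q$. If $w$ survives $A_\tau$, then Lemma~\ref{lem:halving} gives $\|sw\|<2^{-h}$. Since $s$ divides $L$, we get $\|Lw\|<L2^{-h}\le\tau$. For the last statement take $w=x/L$.
\end{proof}

\subsection{A short anchor}

With $\tau=\eta$, the construction of Lemma~\ref{lem:anchor} uses $\bigo(Q^2\log Q)$ shifts. This is enough for Section~\ref{sec:main}, but it is wasteful near the threshold, since it keeps $Q$ candidates for $s$ through all the halvings. We can do better by merging candidates into common multiples as soon as the precision allows. The next lemma gives an economical order in which to merge. Its counting step is the standard one for mean values of multiplicative functions; see \cite{HT}.

\begin{lem}\label{lem:merge}
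For every integer $Q\ge4$ there are finite sets $S_0,\dots,S_n$ of positive integers such that $S_0=\{1,\dots,Q\}$, $|S_n|=1$, every element of $S_i$ divides an element of $S_{i+1}$ for $i<n$, and
\begin{equation}\label{eq:mergecost}
 \sum_{i=0}^{n-1}|S_i|\,\lceil\log\max S_{i+1}\rceil=\bigo(Q\log Q).
\end{equation}
\end{lem}

\begin{proof}
All constants in this proof are absolute. Let $p_1<p_2<\cdots$ be the primes and $\pi(\cdot)$ their counting function. We use Chebyshev's bounds $\pi(z)\log z=\bigo(z)$ and $p_{2j}=\bigo(p_j)$, and Mertens' bound $\prod_{p_j\le Q}(1-1/p_j)^{-1}=\bigo(\log Q)$.

Let $n$ be least with $2^{n-1}\ge\pi(Q)$. For $1\le i\le n$ put $K=2^{i-1}$, and split the primes up to $Q$ into consecutive blocks $P_0,P_1,\dots$ of $K$ primes each; the last block may be shorter. Call two integers in $[1,Q]$ equivalent if, for every $g\ge1$, they have the same number $e_g$ of prime factors in $P_g$, counted with multiplicity. Let $S_i$ be the set of least common multiples of the equivalence classes.

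When $K$ doubles, the blocks merge in pairs, so each class is contained in a class of the next level. At level $n$ there is only one class. This proves everything except \eqref{eq:mergecost}.

Fix $i\ge1$. For $g\ge1$ let $u_g=p_{gK+1}$ be the least prime in $P_g$, and let $U$ be the set of these primes. Let $V$ be the set of positive integers up to $Q$ whose prime factors all lie in $U$. A class is determined by $v=\prod_{g\ge1}u_g^{e_g}$, which is no larger than any member of the class. So $v\in V$ and $|S_i|\le|V|$.

We first bound the elements of $S_i$. For $g\ge1$, every prime in $P_g$ is at most $p_{2gK}$, and so at most $u_g^c$ for an absolute constant $c$. Its exponent in the least common multiple of the class is at most $e_g$. Each prime in $P_0$ contributes a factor at most $Q$. The least common multiple is therefore at most $Q^Kv^{cK}$, and
\begin{equation}\label{eq:size}
 \log\max S_i=\bigo(K\log Q).
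\end{equation}

Next we bound $|V|$. Each $u_g$ exceeds the $K$ primes of $P_{g-1}$. Hence $|U\cap[1,z]|\le\pi(z)/K$ for all $z$, and
\[
 \sum_{v\in V}\frac1v\le\prod_{u\in U}\Bigl(1-\frac1u\Bigr)^{-1}\le\prod_{p_j\le Q}\Bigl(1-\frac1{p_j}\Bigr)^{-1/K}=\bigo\bigl((\log Q)^{1/K}\bigr).
\]
Write $\log v$ as the sum of $\log u$ over the factorizations $v=u^aw$ with $u\in U$ and $a\ge1$. For $2\le X\le Q$ this gives
\[
 \sum_{\substack{v\in V\\ v\le X}}\log v\ \le\ \sum_{\substack{w\in V\\ w\le X}}\frac{\pi(X/w)}K\log\frac Xw\ =\ \bigo\Bigl(\frac XK(\log Q)^{1/K}\Bigr).
\]
Use $X=Q$ to count the elements of $V$ above $\sqrt Q$, and $X=\sqrt Q$ to count those in $[2,\sqrt Q]$. We obtain
\begin{equation}\label{eq:count}
 |S_i|\le|V|=\bigo\Bigl(\frac{Q(\log Q)^{1/K}}{K\log Q}\Bigr).
\end{equation}
Here the element $v=1$ is absorbed because $K<2\pi(Q)=\bigo(Q/\log Q)$.

By \eqref{eq:size}, the term $i=0$ of \eqref{eq:mergecost} is $\bigo(Q\log Q)$. By \eqref{eq:count} at level $i$ and \eqref{eq:size} at level $i+1$, each later term is $\bigo(Q(\log Q)^{1/K})$. Bernoulli's inequality gives $(\log Q)^{1/K}\le1+2^{1-i}\log Q$. Since $n=\bigo(\log Q)$, the terms sum to $\bigo(Q\log Q)$.
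\end{proof}

We can now prove the first of our two results.

\begin{theo}\label{theo:threshold}
There is an absolute constant $C$ such that, if $2\delta=\frac12-\eta$ with $0<\eta\le\frac14$, and $R\ge2$, then
\begin{equation}\label{eq:threshold}
 \max\Bigl\{\frac{\log R}{1+4\eta},\ \frac1{18\eta}\Bigr\}\ \le\ m(R,\delta)\ \le\ \log R+\frac C\eta\log\frac1\eta .
\end{equation}
\end{theo}

\begin{proof}
Take the sets of Lemma~\ref{lem:merge} with $Q=\lceil1/\eta\rceil$. Put $h_i=\lceil\log\max S_{i+1}\rceil$, $H_0=0$ and $H_{i+1}=H_i+h_i$. Consider the $\bigo(Q\log Q)$ shifts
\begin{equation}\label{eq:short}
 s\,2^{-H_i-l},\qquad 0\le i<n,\quad s\in S_i,\quad 1\le l\le h_i .
\end{equation}
Suppose that $y$ survives them. We claim that for each $i\le n$ some $s\in S_i$ has $\|s2^{-H_i}y\|<\eta$.

For $i=0$ this is \eqref{eq:dirichlet}. If it holds for some $i<n$ and $s\in S_i$, then Lemma~\ref{lem:halving} gives $\|s2^{-H_{i+1}}y\|<\eta2^{-h_i}$. Some $s'\in S_{i+1}$ is a multiple of $s$, and $s'/s\le2^{h_i}$. So $\|s'2^{-H_{i+1}}y\|<\eta$, which proves the claim.

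Let $S_n=\{s_*\}$ and change variables to $x=s_*2^{-H_n}y$. The shifts \eqref{eq:short} become a set $A$ of rational shifts whose survivors all satisfy $\|x\|<\eta$. Now add the shifts $2^{-1},\dots,2^{-t}$ with $t=\lfloor\log R\rfloor$. By Lemma~\ref{lem:halving}, every survivor is at distance less than $\eta$ from a multiple of $2^t$. Hence $[\eta,2^t-\eta]$ is covered. The ratio of its endpoints is at least $2^{t+2}-1\ge R$, and the upper bound follows.

The first lower bound follows from \eqref{eq:volume}, because $\log q=1-\log(1-2\eta)\le1+4\eta$ for $\eta\le\frac14$ by convexity.

For the second, we may assume that the shifts are positive. A shift $\eps$ that covers some point of $[1,2]$ has $2\eps>\rho\ge\frac14$. As $x$ runs through $[1,2]$, the number $\eps x$ runs through an interval of length $\eps$, and in each period the set $\{u:\|u\|>\rho\}$ has measure $2\eta$. So the part of $[1,2]$ covered by $\eps$ has measure at most $2\eta(\eps+1)/\eps\le18\eta$.
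\end{proof}

In particular, $m(R,\delta)=(1+o(1))\log R$ as $\eta\to0$, provided that $\log R$ grows faster than $\eta^{-1}\log\eta^{-1}$. This fails if $\log R=o(\eta^{-1})$.

\begin{rem}
These shifts can be decoded from the fine scale to the coarse one, in the opposite order to \cite{CLW}. First find any real $\oo_0$ that is consistent with the data from $A$, by searching one common period of these rational shifts. Then $\oo-\oo_0=z+e$ with $z\in\Z$ and $|e|<\eta$. The shift $2^{-l}$ gives $z/2^l$ modulo one with error less than $\delta+\frac\eta2=\frac14$. This determines the $l$-th bit of $z$ from the lower ones.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%
\section{The Optimal Multiscale Rate}\label{sec:main}

Section~\ref{sec:anchor} turned the separated group $\{0,\frac12\}$ into a list of shifts that gains a factor two per shift. In Subsection~\ref{subsec:analysis} we do the same for an arbitrary separated group, and we show conversely that every list of shifts yields separated groups with the same rate. Subsection~\ref{subsec:integer} treats integer frequencies, and Subsection~\ref{subsec:algo} gives the algorithm. In this section constants may depend on $\delta$, and $L$ is the integer of Lemma~\ref{lem:anchor}.

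\subsection{Analysis of the rate}\label{subsec:analysis}

A cyclic group can be used to read one digit of an anchored frequency. A group with $s$ cyclic factors has to read $s$ digits at once, and adjacent digits would disturb each other's phases. We therefore anchor the frequency at $s$ widely separated scales and read one digit above each anchor at every step.

\begin{lem}\label{lem:group}
Let $G\subset\T^n$ be a non-trivial separated group. There is a constant $C_G$ such that $m(|G|^t,\delta)\le nt+C_G$ for all integers $t\ge1$.
\end{lem}

\begin{proof}
Write $G$ as a direct sum of cyclic groups of orders $M_1,\dots,M_s\ge2$. Represent their generators by vectors $g_l=(g_{l,1},\dots,g_{l,n})\in[0,1)^n$. Choose $0<\tau\le\frac14$ so that $\|g\|>\rho+s\tau$ for all non-zero $g\in G$, and let $A=L^{-1}A_\tau$. Put $B_1=1$ and $B_{l+1}=M_l^tB_l$, so that $B_{s+1}=|G|^t$. We use the shifts in $B_l^{-1}A$ for $1\le l\le s$, together with
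\begin{equation}\label{eq:groupshifts}
 \eps_{i,j}=\sum_{l=1}^s\frac{g_{l,j}}{M_l^iB_l},\qquad 0\le i<t,\quad 1\le j\le n .
\end{equation}
There are at most $nt+s|A|$ of them. It suffices to show that they cover $[\tau,\tau|G|^t]$.

Suppose that $x\in[0,\tau|G|^t]$ survives. By Lemma~\ref{lem:anchor} we can write
\[
 \frac x{B_l}=z_l+e_l,\qquad z_l\in\Z,\quad|e_l|<\tau,\qquad1\le l\le s.
\]
Also put $z_{s+1}=0$ and $e_{s+1}=x/B_{s+1}\in[0,\tau]$.

We show by induction on $i\le t$ that $M_l^i$ divides $z_l$ for all $l\le s$. This is trivial for $i=0$. Assume it for some $i<t$. Then
\[
 (\eps_{i,j}x)_{j=1}^n=\sum_{l=1}^s\frac{z_l}{M_l^i}\,g_l+\sum_{l=1}^s\frac{e_l}{M_l^i}\,g_l .
\]
The first sum represents an element $g\in G$, and the entries of the second are at most $s\tau$ in absolute value. Since $x$ survives, $\|g\|\le\rho+s\tau$, and so $g=0$. The decomposition of $G$ is direct, so $M_l$ divides $z_l/M_l^i$ for each $l$. This completes the induction.

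Finally, the identity $x/B_l=M_l^t\,x/B_{l+1}$ gives
\[
 z_l-M_l^tz_{l+1}=M_l^te_{l+1}-e_l .
\]
The left side is a multiple of $M_l^t$. The right side has absolute value at most $\tau(M_l^t+1)<M_l^t$. So both sides vanish. Starting from $z_{s+1}=0$ we get $z_1=0$, and hence $x=e_1<\tau$.
\end{proof}

For the converse we have to close the line segment $\{(\eps_jx)_j\}$ into a group, which means rounding the shifts to integers after a change of scale. Rounding is harmless only on a short arc of the circle, and an anchor disposes of the rest. We first repeat the given shifts at many scales, so that the cost of the anchor becomes negligible.

\begin{lem}\label{lem:periodic}
Let $\gamma>1$, and suppose that $n$ shifts cover $[1,R_0]$ with $R_0\ge\gamma^n$. There is a constant $C$ such that for every $M\ge2$ there is a set $F$ of at most $\log_\gamma M+C$ integers with the following properties.
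\begin{enumerate}
\item[(i)] Every $w\in\R$ that survives $F$ has $\|Lw\|<1/M$.
\item[(ii)] If $M$ is a prime not dividing $L$, then $\{(fd/M)_{f\in F}:\ d\in\Z\}$ is a separated subgroup of $\T^{|F|}$ of order $M$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\alpha_1,\dots,\alpha_n$ be the given shifts. By compactness there is $0<\tau\le\frac14$ such that $\max_j\|\alpha_jx\|>\rho+\tau$ for all $x\in[1,R_0]$. Let $t=\lceil\log_{R_0}M\rceil$ and $T=R_0^t$, and let $E$ consist of the shifts $\alpha_jR_0^{-i}$ with $0\le i<t$. Then
\begin{equation}\label{eq:margin}
 \max_{\eps\in E}\|\eps x\|>\rho+\tau\qquad\text{for all }x\in[1,T].
\end{equation}
The margin $\tau$ does not depend on $M$. For $\eps\in E$ let $k_\eps$ be a nearest integer to $\eps T/\tau$, and put
\[
 F=A_\tau\cup\{Lk_\eps:\ \eps\in E\}.
\]
Then $|F|\le nt+|A_\tau|\le\log_\gamma M+n+|A_\tau|$.

Let $w$ survive $F$, and put $y=\|Lw\|$. Lemma~\ref{lem:anchor} gives $y<\tau$. Suppose that $y\ge\tau/T$. Then $x=yT/\tau$ lies in $[1,T]$, so by \eqref{eq:margin} some $\eps\in E$ has $\|\eps x\|>\rho+\tau$. Now $|k_\eps y-\eps x|\le y/2<\tau$, and $Lw\equiv\pm y\pmod1$. Hence $\|Lk_\eps w\|=\|k_\eps y\|>\rho$, a contradiction. So $y<\tau/T\le1/M$, which proves (i).

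For (ii), suppose that $\|(fd/M)_{f\in F}\|\le\rho$. By (i) we have $\|Ld/M\|<1/M$. So $M$ divides $Ld$, and therefore $M$ divides $d$. Thus the map $d\mapsto(fd/M)_{f\in F}$ is injective on $\Z/M\Z$, and its image is separated.
\end{proof}

The two lemmas together determine the rate.

\begin{theo}\label{theo:main}
Let $0<\delta<\frac14$, and let $\Gamma=\Gamma(\delta)$ be given by \eqref{eq:gamma}. Then
\begin{equation}\label{eq:lower}
 m(R,\delta)\ge\log_\Gamma R\qquad\text{for all }R>1.
\end{equation}
For every $1<\gamma<\Gamma$ there is a constant $C=C(\delta,\gamma)$ such that
\begin{equation}\label{eq:upper}
 m(R,\delta)\le\log_\gamma R+C\qquad\text{for all }R>1.
\end{equation}
In particular, $m(R,\delta)=(1+o(1))\log_\Gamma R$ as $R\to\infty$.
\end{theo}

\begin{proof}
For \eqref{eq:upper}, choose a separated $G\subset\T^n$ with $|G|\ge\gamma^n$, and apply Lemma~\ref{lem:group} with $t=\lceil\log_{|G|}R\rceil$.

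For \eqref{eq:lower}, let $m$ shifts cover $[1,R]$, and apply Lemma~\ref{lem:periodic} with $\gamma=R^{1/m}$. For every large prime $M$ we get a separated group of order $M$ in dimension at most $\log_\gamma M+C$. By the definition of $\Gamma$,
\[
 \log M\le\Bigl(\frac{\log M}{\log\gamma}+C\Bigr)\log\Gamma .
\]
Letting $M\to\infty$ gives $\gamma\le\Gamma$, that is, $R\le\Gamma^m$.
\end{proof}

\begin{rem}
Suppose that the inequality in \eqref{eq:noise} is strict, as it is in \cite{CLW}. Then the least number of shifts lies between $m(R,\delta')$ and $m(R,\delta)$ for every $\delta'<\delta$. The asymptotic formula is therefore unchanged wherever $\Gamma$ is continuous. Since $\Gamma$ is monotone, this excludes at most countably many $\delta$.
\end{rem}

By Theorem~\ref{theo:main}, the hypothesis of Lemma~\ref{lem:periodic} can be met for every $1<\gamma<\Gamma$. Passing from a group to shifts and back again has the following consequence. It says that the single-orbit constructions used in \cite{dBBZ} lose nothing in the rate $\Gamma$ against general subgroups.

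\begin{coro}\label{coro:cyclic}
Let $0<\delta<\frac14$. As $M\to\infty$ through the primes, the least $n$ for which $\T^n$ has a separated subgroup of order $M$ is $(1+o(1))\log_\Gamma M$.
\end{coro}

\begin{proof}
The lower bound is the definition of $\Gamma$. The upper bound is Lemma~\ref{lem:periodic}(ii) with $\gamma$ arbitrarily close to $\Gamma$.
\end{proof}

\subsection{Integer frequencies}\label{subsec:integer}

In the sparse Fourier algorithm the frequency is an integer whose residue modulo $p$ is known. After rescaling, the task is to identify one of about $N/p$ consecutive integers, and one might hope that this is easier. Let $m_\Z(D,\delta)$ be the least number of real shifts that cover $\{1,\dots,D\}$. As in Lemma~\ref{lem:cover}, this is the least number of shifts that identify an integer in $[0,D]$ under \eqref{eq:noise}.

\begin{theo}\label{theo:integer}
Let $0<\delta<\frac14$, and suppose that $\delta$ is not a Liouville number; for example, $\delta$ may be rational. Then $m_\Z(D,\delta)=(1+o(1))\log_\Gamma D$ as $D\to\infty$.
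\end{theo}

\begin{proof}
The upper bound holds because $m_\Z(D,\delta)\le m(D,\delta)$. For the lower bound, the hypothesis gives $\kappa>0$ such that $|c\rho-a|\ge c^{-\kappa}$ for all integers $a$ and $c\ge2$ with $c\rho\ne a$.

Let $\eps_1,\dots,\eps_m$ cover $\{1,\dots,D\}$ with $m$ minimal, and let $D_j\ne\emptyset$ be the set of those integers in this range that $\eps_j$ covers. We first move the shifts so as to create a margin. The component of $\eps_j$ in the open set $\{\eps:\ \|\eps d\|>\rho\text{ for all }d\in D_j\}$ is an interval
\[
 \Bigl(\frac{z+\rho}d,\ \frac{z'-\rho}{d'}\Bigr),\qquad z,z'\in\Z,\quad d,d'\in D_j .
\]
Its length is $(z'd-zd'-(d+d')\rho)/(dd')$. This is positive, so it is at least $\lambda=(2D)^{-\kappa}D^{-2}$. Replace $\eps_j$ by the midpoint of the interval, reduced modulo one to $[-\frac12,\frac12]$. Then $\|\eps_jd\|\ge\rho+\frac\lambda2$ for $d\in D_j$. With $M=2/\lambda$, the new shifts therefore cover every real number within $1/M$ of $\{1,\dots,D\}$.

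Fix $1<\gamma<\Gamma$, and take the set $F$ of Lemma~\ref{lem:periodic} for this $M$. By part (i) of that lemma, $L^{-1}F$ covers every $x$ with $\|x\|\ge1/M$. The two sets of shifts together cover $[1/M,D]$. Now \eqref{eq:lower} gives
\[
 m+\log_\gamma M+C\ge\log_\Gamma(MD),
\]
where $C$ depends only on $\delta$ and $\gamma$. Since $\log M=(\kappa+2)\log D+\bigo(1)$, we conclude that
\[
 \liminf_{D\to\infty}\frac{m_\Z(D,\delta)}{\log D}\ \ge\ \frac1{\log\Gamma}-(\kappa+2)\Bigl(\frac1{\log\gamma}-\frac1{\log\Gamma}\Bigr).
\]
Let $\gamma$ increase to $\Gamma$.
\end{proof}

Theorem~\ref{theo:integer} can also be read as a statement about simultaneous approximation. For any $m$ real numbers $\eps_j$, Dirichlet's theorem gives an integer $1\le d\le\rho^{-m}$ with all $\|\eps_jd\|\le\rho$. For fixed non-Liouville $\rho<\frac12$ and $m\to\infty$, the best possible bound on $d$ is $\Gamma^{m+o(m)}$.

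\subsection{Algorithm}\label{subsec:algo}

Any rate below $\Gamma$ can be achieved by a coarse-to-fine procedure like that of \cite{CLW}, with a block of shifts at each scale in place of a single shift. Fix $1<\gamma<\Gamma$. By Theorem~\ref{theo:main} there are shifts $\alpha_1,\dots,\alpha_n>0$ that cover $[1,R_0]$ with $R_0\ge\gamma^n$. This block is chosen once and does not depend on $N$ or $r$.

\medskip
\begin{algorithmic}[1]
\REQUIRE $N$, $r$, $\delta$, and the block $\alpha_1,\dots,\alpha_n,R_0$
\ENSURE $\wt\oo$ with $|\wt\oo-\oo|<r/2$
\STATE $u\gets-N/2$, \ $\ell\gets N$
\WHILE{$\ell\ge r$}
 \STATE $\eps_j\gets\alpha_jR_0/\ell$ and $b_j\gets$ phase measured at shift $\eps_j$, for $1\le j\le n$
 \STATE $u\gets$ least $v\in[u,u+\ell]$ with $\|\eps_jv-b_j\|\le\delta$ for all $j$
 \STATE $\ell\gets\ell/R_0$
\ENDWHILE
\STATE return $\wt\oo=u+\ell/2$
\end{algorithmic}
\medskip

The shifts do not depend on the data, so all phases can be measured in advance.

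\begin{prop}
Assume \eqref{eq:noise}, and let $R=N/r\ge2$. The procedure returns $\wt\oo$ with $|\wt\oo-\oo|<\frac r2$. It uses at most $\log_\gamma R+n$ shifts and $\bigo(\log R)$ arithmetic operations, roundings and comparisons. The implied constant depends on $\delta$ and $\gamma$.
\end{prop}

\begin{proof}
Suppose that $\oo\in[u,u+\ell]$ at the start of an iteration. Then the point $v$ of line 4 exists, and $\oo-v\in[0,\ell]$ survives the current shifts. These cover $[\ell/R_0,\ell]$, so $\oo\in[v,v+\ell/R_0)$. By induction $\oo\in[u,u+\ell]$ at the end, where $\ell<r$.

There are $\lfloor\log_{R_0}R\rfloor+1$ iterations, each with $n$ shifts. The point $v$ is either $u$ or a solution of $\eps_jv\equiv b_j-\delta\pmod1$ for some $j$. So each iteration has at most $1+\sum_j(\alpha_jR_0+1)$ candidates to test.
\end{proof}

We have not tried to optimize the block, and the constants may be very large when $\gamma$ is close to $\Gamma$.

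%%%%%%%%%%%%%%%%%%%%%%
\section{Evaluation of the Rate}\label{sec:eval}

Theorem~\ref{theo:main} lets us apply results on zero-error capacity to frequency estimation in both directions. We use the following three.

\begin{enumerate}
\item[(a)] Let $a\ge3$ and $n\ge1$ be integers, and put $c_n=(1+(a-2)a^n)/(a-1)$. Then $\T^n$ has a finite subgroup of order at least $c_n$ whose non-zero elements satisfy $\|g\|\ge c_{n-1}/c_n$. This construction is due to Polak and Schrijver \cite[Theorem 9.3.3]{Pol}. It is also the case $b=r=s=1$ of \cite[Theorem 1.7]{BPZ}.
\item[(b)] We have $x-\Theta_{\rm grp}(E^{\rm o}_x)\to0$ as $x\to\infty$ \cite[Theorem 1.6]{BPZ}.
\item[(c)] For $c\ge2d$, let $E_{c/d}$ be the graph on $\Z/c\Z$ that joins distinct residues at distance less than $d$. An independent set in its $n$-th strong power has size at most $\vartheta(E_{c/d})^n$, where $\vartheta$ is the Lov\'asz number. Moreover $\vartheta(E_{5/2})=\sqrt5$ and $\vartheta(E_{7/2})<3.318$ \cite{Lov}. The number $\vartheta(E_{c/d})$ is a right-continuous function of the rational $c/d$ \cite[Theorem 1.1]{dBBZ}.
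\end{enumerate}

The map $x\mapsto\lfloor cx\rfloor$, applied to each coordinate, sends a separated group injectively to such an independent set whenever $c/d\ge q$. Hence
\begin{equation}\label{eq:theta}
 \Gamma(\delta)\le\vartheta(E_{c/d})\qquad\text{if }c/d\ge q.
\end{equation}
The upper bound in the next proposition is an explicit, weaker form of Lov\'asz's bound. It comes from a test function for the periodic Tur\'an problem; see \cite{Jin} for the equivalence of the two extremal problems and for earlier work on them. We include the short proof for completeness.

\begin{prop}\label{prop:bounds}
Let $0<\delta<\frac14$, $q=\frac1{2\delta}$ and $a=\lfloor q\rfloor$. Then
\begin{equation}\label{eq:bounds}
 a\ \le\ \Gamma(\delta)\ \le\ q\Bigl(1-\frac{(q^2-a^2)\bigl((a+1)^2-q^2\bigr)}{2a^2(a+1)^2}\Bigr).
\end{equation}
In particular $\Gamma(\delta)>q-1$, and $\Gamma(\delta)=q$ if and only if $q$ is an integer.
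\end{prop}

\begin{proof}
If $q>a$, the subgroup of $\T$ of order $a$ is separated. If $q=a$, then $a\ge3$, and the groups in (a) are separated because $c_{n-1}/c_n>1/a$. Since $c_n^{1/n}\to a$, the lower bound holds in both cases.

For the upper bound let
\[
 \Phi(\xi)=\biggl(\frac{\sin(\pi\xi/q)}{(\pi\xi/q)(1-\xi^2/q^2)}\biggr)^2\Bigl(1-\frac{\xi^2}{a^2}\Bigr)\Bigl(1-\frac{\xi^2}{(a+1)^2}\Bigr).
\]
This is an even entire function of exponential type $2\pi\rho$, and it is $\bigo(\xi^{-2})$ on $\R$. By the Paley--Wiener theorem it is the Fourier transform of a continuous function $f$ that vanishes outside $(-\rho,\rho)$. We have $\Phi(0)=1$ and $\Phi\ge0$ on $\Z$. Also $\Phi(jq)=0$ for integers $|j|\ge2$, and
\[
 \Phi(\pm q)=\frac14\Bigl(1-\frac{q^2}{a^2}\Bigr)\Bigl(1-\frac{q^2}{(a+1)^2}\Bigr).
\]
Poisson summation over $\rho\Z$ gives $f(0)=q(1+2\Phi(q))$, which is the right side of \eqref{eq:bounds}.

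The periodization $\varphi(x)=\sum_{z\in\Z}f(x+z)$ has Fourier coefficients $\Phi(j)$, $j\in\Z$. It equals $f(0)$ at zero and vanishes when $\|x\|\ge\rho$. So for a separated $G\subset\T^n$ with annihilator $G^\perp\subset\Z^n$,
\[
 f(0)^n=\sum_{g\in G}\prod_{j=1}^n\varphi(g_j)=|G|\sum_{z\in G^\perp}\prod_{j=1}^n\Phi(z_j)\ge|G| .\qedhere
\]
\end{proof}

The table compares $\Gamma$ with the factor of \cite{CLW}.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
phase error & factor in \cite{CLW} & optimal factor $\Gamma(\delta)$ & volume bound\\ \hline
$\delta\downarrow0$ & $q-1$ & $q-o(1)$ & $q$\\
$\delta=1/7$ & $2.5$ & between $3.162$ and $3.318$ & $3.5$\\
$\delta=1/6$ & $2$ & $3$ & $3$\\
$\delta\uparrow1/5$ & $1.5$ & $\sqrt5$ & $2.5$\\
$\delta\uparrow1/4$ & $1$ & $2$ & $2$
\end{tabular}
\end{center}

The first row follows from (b) and \eqref{eq:leftlimit}. The third and fifth follow from Proposition~\ref{prop:bounds}. The lower bounds in the second and fourth rows come from the groups generated by $(\frac1{10},\frac3{10})$ and $(\frac15,\frac25)$, whose minimum distances are $\frac3{10}$ and $\frac25$; the latter is Shannon's pentagon code \cite{Sha}. The upper bounds in those two rows follow from (c) and \eqref{eq:theta}.

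The value $\delta=\frac17$ is the tolerance of the ratio $\beta=2.5$ used in the experiments of \cite{CLW}. At this tolerance, and for large $R$, the number of shifts can be reduced by $20\%$ but not by $24\%$. At $\delta=\frac16$, the tolerance of dyadic shifts, the best reduction tends to $1-\log_32\approx37\%$.

%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conc}

For shifts fixed in advance and worst-case phase errors of size at most $\delta<\frac14$, the best asymptotic gain per shift in estimating a real frequency is the lattice capacity $\Gamma(\delta)$. It is always larger than the factor of \cite{CLW}, and it stays at least two all the way to the noise threshold. Our lower bounds concern this model only. They do not restrict algorithms that choose shifts adaptively, or that rely on random noise and may fail with small probability.

Two questions remain. The first is whether the factor $\log\eta^{-1}$ in Theorem~\ref{theo:threshold} can be removed. The second is the value of $\Gamma(\delta)$ when $\frac1{2\delta}$ is not an integer. Buys, Polak and Zuiddam ask whether subgroups attain the full Shannon capacity \cite[Problem 5.1]{BPZ}. By Theorem~\ref{theo:main} and \eqref{eq:leftlimit}, the subgroup side of that question is, at every point of continuity, a covering problem for an interval of the real line.

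\begin{thebibliography}{dBBZ24}

\bibitem[BG20]{BG} F.~Belliardo and V.~Giovannetti, \emph{Achieving Heisenberg scaling with maximally entangled states: an analytic upper bound for the attainable root-mean-square error}, Phys. Rev. A \textbf{102} (2020), 042613.

\bibitem[BPZ25]{BPZ} P.~Buys, S.~Polak, and J.~Zuiddam, \emph{A group-theoretic approach to Shannon capacity of graphs and a limit theorem from lattice packings}, arXiv:2506.14654.

\bibitem[CCW19]{CCW} B.~Choi, A.~Christlieb, and Y.~Wang, \emph{Multiscale high-dimensional sparse Fourier algorithms for noisy data}, arXiv:1907.03692.

\bibitem[CLW16]{CLW} A.~Christlieb, D.~Lawlor, and Y.~Wang, \emph{A multiscale sub-linear time Fourier algorithm for noisy data}, Appl. Comput. Harmon. Anal. \textbf{40} (2016), 553--574; arXiv:1304.4517.

\bibitem[dBBZ24]{dBBZ} D.~de Boer, P.~Buys, and J.~Zuiddam, \emph{The asymptotic spectrum distance, graph limits, and the Shannon capacity}, arXiv:2404.16763.

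\bibitem[GGI+02]{GGI} A.~Gilbert, S.~Guha, P.~Indyk, S.~Muthukrishnan, and M.~Strauss, \emph{Near-optimal sparse Fourier representations via sampling}, Proc. ACM STOC, 2002.

\bibitem[GMS05]{GMS} A.~Gilbert, S.~Muthukrishnan, and M.~Strauss, \emph{Improved time bounds for near-optimal sparse Fourier representations}, Proc. SPIE Wavelets XI, 2005.

\bibitem[GN96]{GN} R.~Griffiths and C.-S.~Niu, \emph{Semiclassical Fourier transform for quantum computation}, Phys. Rev. Lett. \textbf{76} (1996), 3228--3231.

\bibitem[HIKP12]{HIKP} H.~Hassanieh, P.~Indyk, D.~Katabi, and E.~Price, \emph{Nearly optimal sparse Fourier transform}, Proc. ACM STOC, 2012.

\bibitem[HT88]{HT} R.~R.~Hall and G.~Tenenbaum, \emph{Divisors}, Cambridge University Press, 1988.

\bibitem[Jin26]{Jin} X.~Jin, \emph{Sharp regularity of Lov\'asz theta numbers and periodic Tur\'an constants}, arXiv:2612.49980.

\bibitem[Kit95]{Kit} A.~Kitaev, \emph{Quantum measurements and the abelian stabilizer problem}, arXiv:quant-ph/9511026.

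\bibitem[KLY15]{KLY} S.~Kimmel, G.~H.~Low, and T.~J.~Yoder, \emph{Robust calibration of a universal single-qubit gate set via robust phase estimation}, Phys. Rev. A \textbf{92} (2015), 062315.

\bibitem[Lov79]{Lov} L.~Lov\'asz, \emph{On the Shannon capacity of a graph}, IEEE Trans. Inform. Theory \textbf{25} (1979), 1--7.

\bibitem[LWC13]{LWC} D.~Lawlor, Y.~Wang, and A.~Christlieb, \emph{Adaptive sub-linear time Fourier algorithms}, Adv. Adapt. Data Anal. \textbf{5} (2013), 1350003.

\bibitem[NLY23]{NLY} H.~Ni, H.~Li, and L.~Ying, \emph{On low-depth algorithms for quantum phase estimation}, Quantum \textbf{7} (2023); arXiv:2302.02454.

\bibitem[Pol19]{Pol} S.~Polak, \emph{New methods in coding theory: error-correcting codes and the Shannon capacity}, Ph.D. thesis, University of Amsterdam, 2019.

\bibitem[Sha56]{Sha} C.~E.~Shannon, \emph{The zero error capacity of a noisy channel}, IRE Trans. Inform. Theory \textbf{2} (1956), 8--19.

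\end{thebibliography}

\end{document}
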